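# Information-Anchoring in Repeated Sampling: An Impossibility Theorem and a Sharp Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensitivity analysis for missing data is information-anchored if it loses the same share of information as the primary analysis. Rubin's rules achieve this approximately for reference-based imputation, but the variance they report is not the repeated-sampling variance. It has been an open problem to find alternative assumptions whose true variance is anchored. We show that, for longitudinal trials with measurements on finite scales, this cannot be done. Any smooth assumption whose asymptotic variance is nowhere smaller than that under missing at random (MAR) gives exactly the MAR treatment effect. This holds even if the comparison is required only at arbitrarily low dropout rates. For binary endpoints, with MAR retained in the reference arm and the usual allocation ratios, the same is true of the fraction of missing information. Among analytic assumptions, MAR may be replaced by any primary assumption: the variance function determines the treatment effect. We also obtain a sharp bound on how far an approximately anchored assumption can move the treatment effect, and list all anchored assumptions in the normal model with known covariance.

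## 1. Introduction

When patients are lost to follow-up, the treatment effect in a randomised trial can be estimated only under an assumption that the data cannot check. The usual response is a primary analysis, often under MAR, followed by sensitivity analyses under other assumptions. Reference-based assumptions (Carpenter, Roger and Kenward, 2013) are popular for this purpose because they can be stated in clinical terms.

Changing the assumption changes the precision of the estimate as well as its value. Cro, Carpenter and Kenward (2019) therefore proposed that sensitivity analyses be *information-anchored*: the proportion of information lost through missing data should be the same as in the primary analysis. They showed that, for normal longitudinal data, controlled multiple imputation with Rubin's rules has this property approximately. Atkinson et al. (2021) extended the result to truncated normal data. For bounded outcomes, Burger (2026) gives a heuristic argument on the observed scale.

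The difficulty is that Rubin's variance is not the sampling variance of a reference-based estimator (Seaman, White and Leacy, 2014; Tang, 2017). The sampling variance can be much smaller, and can fall as more data are lost. Which variance to report remains disputed (Wolbers et al., 2022; Cro et al., 2024). Bartlett (2023) proposed a resolution that would satisfy both sides. He accepted the anchoring principle and called for new assumptions that are anchored in terms of their *true* repeated-sampling variance. That variance can now be calculated for many given assumptions (see, for example, Nordland et al., 2026). To our knowledge, the converse problem, of finding which assumptions have a prescribed variance, has not been solved.

A small example suggests the answer. Take one sample with a binary outcome, of which a known fraction $0<\pi<1$ is missing. Let $p$ be the success probability among the observed patients. An assumption converts $p$ into an overall success probability $x(p)$, and MAR is the choice $x(p)=p$. Per patient, the variance of $x(\hat p)$ is $x'(p)^2p(1-p)/(1-\pi)$, and the full-data variance is $x(1-x)$. The assumption therefore loses at least as large a share of information as MAR exactly when
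$$
\left|\frac{d}{dp}\arcsin\sqrt{x(p)}\right|\ \ge\ \frac{d}{dp}\arcsin\sqrt p .
$$
Both arcsines are confined to the same interval, and the second already traverses all of it. If the inequality holds for every $p$, then $x=p$ or $x=1-p$. The latter contradicts the observed data, so only MAR remains.

A real trial offers many more possibilities. An assumption may borrow from the other arm, use earlier visits, or gain variance through the estimated dropout rates. Our aims are:

1. to prove that none of these devices produces an anchored assumption that changes the treatment effect; and
2. to find how far the effect can be changed if anchoring need only be approximate.

Section 2 gives the definitions. Section 3 contains the impossibility theorems and Section 4 the sharp bound. Section 5 treats parametric models, including the normal model. Section 6 is a numerical illustration and Section 7 a discussion. The longer proofs are in the appendices.

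## 2. Information-Anchored Assumptions

### Trial Data

A fraction $\kappa_z>0$ of $n$ patients is randomised to arm $z$, where $z=a$ is active and $z=r$ is reference. At visit $j=1,\dots,J$, with $J\ge2$, a record $X_j$ is due, taking values in a finite set. The baseline record $X_1$ is always observed and has the same distribution in both arms. It may be constant, in which case there are no baseline covariates. Intermediate records may include treatment status or the value "not recorded", so intermittent missingness and retrieved dropouts are covered.

The outcome $Y$ is a function of $X_J$. Its set of values $\mathcal Y$ is scaled to have minimum 0 and maximum 1.

For a history $h=(x_1,\dots,x_j)$ with $1\le j<J$, define:

- $\lambda_z(h)$, the probability that a patient in arm $z$ seen to have history $h$ drops out before the next visit;
- $q_z(\cdot\mid h)$, the distribution of $X_{j+1}$ among such patients who do not drop out.

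Together with the baseline distribution $q(\cdot)$, these describe an arbitrary observed-data law $P=(q,\lambda)$. Write
$$
Q_z(h)=q(x_1)\prod_{i<j}q_z(x_{i+1}\mid x_1,\dots,x_i),\qquad
S_z(h)=\prod_{i\le j}\{1-\lambda_z(x_1,\dots,x_i)\}.
$$

We regard the trial as a tree. Each node $\nu$ carries a probability vector $p_\nu$, which is $q(\cdot)$, some $(\lambda_z(h),1-\lambda_z(h))$, or some $q_z(\cdot\mid h)$. Let $w_\nu$ be the expected proportion of all patients reaching $\nu$. For example, $w_\nu=\kappa_zQ_z(h)S_z(h)$ at the node carrying $q_z(\cdot\mid h)$. If dropout is impossible at some histories, as with a fully observed reference arm, we delete the corresponding nodes. The parameter space $\mathcal P$ is a compact product of simplices, with interior $\mathcal P^\circ$.

For differentiable functions on $\mathcal P$, let $\partial_{\nu i}=\partial/\partial p_{\nu i}$ and put
$$
\langle f,g\rangle=\sum_\nu\frac1{w_\nu}\sum_{i<l}p_{\nu i}p_{\nu l}\,(\partial_{\nu i}f-\partial_{\nu l}f)(\partial_{\nu i}g-\partial_{\nu l}g),
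\qquad V(f)=\|f\|^2=\langle f,f\rangle. \tag{1}
$$
These quantities are themselves functions of $P$. The maximum likelihood estimate $\hat P$ consists of the observed proportions at each node. By the delta method, $V(f)$ is the asymptotic variance of $\sqrt n\{f(\hat P)-f(P)\}$. It is also the efficiency bound for $f$, and it includes the uncertainty in the dropout rates.

### Assumptions and Anchoring

An *assumption* is a rule assigning to $P$ distributions $F_a,F_r$ on $\mathcal Y$ for all randomised patients. The only constraint is agreement with what is observed:
$$
F_z(y)\ \ge\ \Pr(Y\text{ is observed and equals }y\mid z)=\sum_h Q_z(h)S_z(h)\,q_z(Y=y\mid h), \tag{2}
$$
where the sum is over histories of length $J-1$. The treatment effect, and the full-data variance of the difference in means, are
$$
\theta=\operatorname{mean}(F_a)-\operatorname{mean}(F_r),\qquad
W=\operatorname{var}(F_a)/\kappa_a+\operatorname{var}(F_r)/\kappa_r .
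$$
MAR gives $F_z^0(y)=\sum_hQ_z(h)q_z(Y=y\mid h)$, with effect $\theta_0$ and full-data variance $W_0$. Every assumption has $|\theta|\le1$, and has $\theta=\theta_0$ when $\lambda=0$.

There are two natural ways to demand anchoring in repeated sampling:
$$
V(\theta)=V(\theta_0)\qquad\text{(variance-anchored)}, \tag{3}
$$
$$
V(\theta)/W=V(\theta_0)/W_0\qquad\text{(information-anchored)}. \tag{4}
$$
Without baseline covariates, (4) is the definition of Cro, Carpenter and Kenward (2019), with true variances in place of reported ones. In their asymptotic regime $W/W_0\to1$, and the two definitions agree. In either sense, an assumption is *information-positive* at $P$ if the left side is smaller than the right.

Fix any $\bar\lambda\in(0,1]$. Let $\Omega$ be the set of laws with all entries of $q$ positive and all $0\le\lambda_z(h)<\bar\lambda$. Define $\Omega^+$ in the same way, but allow zeros in the last-visit distributions. Both sets are convex and relatively open in $\mathcal P$.

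An assumption is *regular* if $\theta$ is twice continuously differentiable on $\Omega$, including where dropout rates vanish, and is locally Hölder continuous on $\Omega^+$ with exponent greater than $1/2$. It is *analytic* if $\theta$ is real analytic on a neighbourhood of $\Omega^+$.

The following assumptions have polynomial or rational $\theta$ and are analytic:

- jump to reference, which imputes from the reference arm given baseline;
- copy reference, which imputes from the reference arm given the whole history;
- carrying the last observation forward, and counting missing outcomes as failures;
- the $\delta$-method on the log-odds scale, and more generally exponential tilting.

The Hölder condition also admits shifts on the probit scale.

## 3. Theory for Exact Anchoring

### 3.1 Theoretical Results

We first take MAR as the primary assumption, and then an arbitrary analytic one. The hypotheses are inequalities, so the results also rule out assumptions that always lose at least as much information as the primary one.

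**Theorem 1.** *Consider a regular assumption with treatment effect $\theta$. Suppose that one of the following holds.*

*(a) $V(\theta)\ge V(\theta_0)$ throughout $\Omega$.*

*(b) The outcome is binary, $F_r=F_r^0$, $\kappa_r<2\kappa_a$, and $V(\theta)/W\ge V(\theta_0)/W_0$ throughout $\Omega$.*

*Then $\theta=\theta_0$ throughout $\Omega$.*

*Proof:* Appendix B.1. □

The proof follows a path of laws in the least favourable direction for $\theta$. Under (a), the difference $\theta-\theta_0$ cannot decrease along such a path. Near the largest possible treatment effect the difference cannot be positive, and near the smallest it cannot be negative. It therefore vanishes on every path joining the two extremes. Paths do join the extremes when no data are missing, and a continuation argument carries this to all dropout rates.

**Corollary 1.** *Let $Y$ be on any finite scale, with $F_r=F_r^0$ and $\kappa_r<2\kappa_a$. Suppose that, for each $y\in\mathcal Y\setminus\{0\}$, the assumption is regular for the responder endpoint $1(Y\ge y)$ and is nowhere information-positive for it in the sense of (4). Then $F_a=F_a^0$ on $\Omega$.*

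*Proof:* Each responder endpoint is a binary function of $X_J$. Theorem 1(b) determines every tail probability of $F_a$. □

**Corollary 2.** *Let the outcome be binary, with $F_r=F_r^0$ and $\kappa_r<2\kappa_a$. Take a regular assumption with $\theta\not\equiv\theta_0$ on $\Omega$, and an estimator asymptotically equivalent to $\theta(\hat P)$. On a non-empty open set of laws, the anchored variance $V(\theta_0)W/W_0$ strictly exceeds the estimator's asymptotic variance. No variance estimator is therefore both consistent and asymptotically information-anchored on $\Omega$.*

*Proof:* The inequality in Theorem 1(b) must fail somewhere, and both of its sides are continuous. □

**Theorem 2.** *Let $\theta_1$ and $\theta_2$ be the treatment effects under any two analytic assumptions. If $V(\theta_2)\ge V(\theta_1)$ throughout $\Omega$, then $\theta_1=\theta_2$ throughout $\Omega$.*

*Proof:* Appendix B.2. □

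Thus, of two analytic assumptions with different treatment effects, each has strictly smaller variance than the other somewhere. Since $\bar\lambda$ is arbitrary, this happens at arbitrarily low dropout rates. Choosing a different primary assumption does not avoid the impossibility.

### 3.2 Further Comments

1. Apart from smoothness, Theorems 1(a) and 2 use only that $|\theta|\le1$ and that $\theta=\theta_0$ when $\lambda=0$. They apply to the probability limit of an imputation procedure based on a working model whenever that limit has these properties.

2. If $W\ge W_0$, the inequality in Theorem 1(b) implies the one in Theorem 1(a). For assumptions that never reduce the full-data variance, the impossibility under (4) therefore holds for every finite outcome scale and every allocation.

3. Some restriction of this kind is needed for (4) when $Y$ has three or more values and only its mean is analysed. Let $u$ be smooth with compact support in $\Omega\cap\mathcal P^\circ$, where MAR satisfies (2) strictly in the active arm. Put $\theta=\theta_0+\varepsilon u$. The mean and variance of $F_a$ can be perturbed independently, so for small $\varepsilon$ we can arrange that $W=W_0V(\theta)/V(\theta_0)$. Then (4) holds, but only because the spread of the imputed values has been tuned to make it hold. Corollary 1 shows that this cannot be done for all responder analyses at once.

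4. The full range of outcome distributions is needed in Theorem 1. On a compact subset of $\mathcal P^\circ$, the effect $\theta_0+\delta$ is attainable for small $\delta$ and satisfies (3). Theorem 3 and Proposition 2 give results that need only a limited range of treatment effects.

## 4. Theory for Approximate Anchoring

In practice a small discrepancy in standard errors would be tolerated. We now determine how large a departure from MAR this permits.

Suppose that $\theta$ is continuously differentiable on $\mathcal P^\circ$ and extends to a Hölder continuous function on $\mathcal P$, with exponent greater than $1/2$. For $-1\le t\le1$, define
$$
M(t)=\max\{\theta(P):\theta_0(P)=t\},\qquad L(t)=\min\{\theta(P):\theta_0(P)=t\}.
$$
Call the assumption *order-preserving* if $M$ and $L$ are non-decreasing.

This is a mild requirement. Suppose that $F_r=F_r^0$, and that $\theta$ does not fall (respectively, rise) when the active arm's last-visit distributions are mixed with a point mass having $Y=1$ (respectively, $Y=0$). The examples in Section 2, applied to the active arm, have this property, and it implies order-preservation. To see this, start from any law with $\theta_0<t$ and mix towards $Y=1$. Either we reach $\theta_0=t$, or we reach a law with active MAR mean 1, at which $\theta\le\theta_0<t$. Since laws with $\lambda=0$ give $M(t)\ge t$, the starting value of $\theta$ was at most $M(t)$ in both cases. The argument for $L$ is symmetric.

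**Theorem 3.** *For an order-preserving assumption and $-1\le s<t\le1$,*
$$
\inf_{P\in\mathcal P^\circ:\ s<\theta_0(P)<t}\ \sqrt{\frac{V(\theta)}{V(\theta_0)}}
\ \le\ \frac{\min\{M(t)-M(s),\ L(t)-L(s)\}}{t-s}. \tag{5}
$$
*The result also holds with the dropout rates known and fixed at any values below 1. In that case $M$, $L$ and the infimum refer to laws with those rates, and the dropout nodes are omitted from (1).*

*Proof:* Appendix B.3. □

For example, suppose that $\theta\ge0$ whenever $\theta_0=0$, and that at a single law the assumption reduces a positive MAR effect by 20%. Then, among laws with smaller positive MAR effects, the infimum of the ratio of standard errors is at most 0.8.

**Corollary 3.** *Let $0<\varepsilon<1$. Suppose an order-preserving assumption has $\sqrt{V(\theta)}\ge(1-\varepsilon)\sqrt{V(\theta_0)}$ on $\mathcal P^\circ$. Then*
$$
-\varepsilon(1+\theta_0)\ \le\ \theta-\theta_0\ \le\ \varepsilon(1-\theta_0). \tag{6}
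$$
*If also $\theta\ge0$ whenever $\theta_0=0$, then*
$$
\theta\ge(1-\varepsilon)\theta_0\quad\text{whenever }\theta_0\ge0. \tag{7}
$$
*Each of the three bounds is attained by such an assumption at any given law for which $1-S_z(h)>\varepsilon$ for both arms and all histories of length $J-1$.*

*Proof:* Apply (5) on the intervals $[-1,\theta_0]$, $[\theta_0,1]$ and $[0,\theta_0]$, using $L(-1)\ge-1$, $M(1)\le1$ and $L(0)\ge0$ respectively.

For attainment, choose a smooth $\chi(\lambda)\in[0,\varepsilon]$ that equals $\varepsilon$ at the given law and vanishes unless all these $1-S_z(h)$ exceed $\varepsilon$. Mixing each $F_z^0$ with a point mass of weight $\chi$ respects (2). Suitable point masses give $\theta=(1-\chi)\theta_0+\chi d$ for $d=-1$, $1$ or $0$. For fixed $\lambda$ this is an increasing function of $\theta_0$, so the assumption is order-preserving. Since $\chi$ and $\theta_0$ depend on different nodes,
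$$
V(\theta)=(1-\chi)^2V(\theta_0)+(d-\theta_0)^2V(\chi)\ge(1-\varepsilon)^2V(\theta_0).
$$
The three values of $d$ attain the three bounds. □

### Summary

Exact anchoring of the variance forces the MAR treatment effect. If the standard error may fall by a proportion $\varepsilon$, the effect can move only as far as it would if a proportion $\varepsilon$ of patients were given extreme outcomes. Heavier dropout does not enlarge this allowance.

## 5. Parametric Models and Information-Anchoring

A normal outcome has no floor or ceiling, so a constant shift is always available. We first take the model of Cro, Carpenter and Kenward (2019), with known covariance matrix and a fixed pattern of deviations.

Let $\mu\in\mathbb R^d$ collect the distinct on-treatment means. Its estimator has covariance $\Gamma/n$, where $\Gamma$ is positive definite and does not depend on $\mu$. Thus $V(f)=\nabla f^T\Gamma\nabla f$. Write $\Delta_j=\mu_{a,j}-\mu_{r,j}$ and $\theta_0=\Delta_J=\ell_0^T\mu$.

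**Proposition 1.** *A twice continuously differentiable $\theta(\mu)$ satisfies (3) on $\mathbb R^d$ if and only if*
$$
\theta=\delta+\ell^T\mu\qquad\text{with}\qquad \ell^T\Gamma\ell=\ell_0^T\Gamma\ell_0 .
$$
*For such a $\theta$:*

*(a) if $\theta-\theta_0$ is bounded above or bounded below, then $\theta=\theta_0+\delta$;*

*(b) if $\theta=\sum_{j=2}^Jk_j\Delta_j$ with $k_j\ge0$, $k_J>0$ and $\sum k_j\le1$, and if $V(\Delta_j)\le V(\Delta_J)$ for all $j$, then $\theta=\theta_0$.*

*Proof:* Appendix B.4. □

By (a), an anchored assumption in this model that is never more favourable than MAR is equivalent to the fixed $\delta$-method. The form in (b) includes jump to reference, copy increments in reference, and the decaying maintained effects of White, Joseph and Best (2020).

Smoothness matters here. A zigzag function $Z$ with slopes $\pm1$ can approximate $t\mapsto(1-\pi)t$ uniformly. Then $Z(\theta_0)$ is as close as we like to the jump to reference effect, and satisfies (3) away from the folds. This is a deterministic counterpart of adding noise to the estimator.

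The next result applies to any smooth parametric model, including models for counts or event times. Let the observed-data parameter $\xi$, which may include dropout parameters, range over an open set. Let the information matrix $I(\xi)$ be positive definite and continuously differentiable, and put $V(f)=\nabla f^TI^{-1}\nabla f$.

**Proposition 2.** *Let $\theta$ and $\theta_0$ be twice continuously differentiable, with $\nabla\theta_0\ne0$. Suppose that*
$$
0\le\theta\le\theta_0\quad\text{and}\quad V(\theta)\ge V(\theta_0)\qquad\text{wherever }\theta_0\ge0 .
$$
*Then $\theta=\theta_0$ at every point reached by following $\dot\xi=I^{-1}\nabla\theta_0$ forwards from a point with $\theta_0=0$.*

*Proof:* Appendix B.4. □

In the normal model with unknown covariance and dropout completely at random, these paths are straight lines along which only the means change. They reach every parameter value with $\theta_0>0$. Hence no assumption that merely dilutes a treatment benefit is variance-anchored in that model, unless the dilution is zero.

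## 6. Numerical Illustration

Consider a binary outcome at one follow-up visit, with equal allocation and no covariates. The reference arm is fully observed and has success probability $y$. In the active arm the dropout probability is $\pi$, completers have success probability $p$, and dropouts are assigned success probability $v(p,y)$. Writing $v_p,v_y$ for partial derivatives, (1) becomes
$$
\tfrac12V(\theta)=(1-\pi+\pi v_p)^2\frac{p(1-p)}{1-\pi}+(1-\pi v_y)^2y(1-y)+\pi(1-\pi)(v-p)^2 .
$$

**Table 1.** Ratio of the left side to the right side of (3), with the corresponding ratio for (4) in parentheses, for $\pi=y=0.3$. Values below 1 are information-positive.

| Assumption | $p=0.3$ | $p=0.5$ | $p=0.7$ | $p=0.9$ |
|---|---|---|---|---|
| Jump to reference | 0.49 (0.49) | 0.50 (0.51) | 0.56 (0.51) | 0.71 (0.52) |
| Missing counted as failure | 0.74 (0.82) | 0.77 (0.81) | 0.90 (0.82) | 1.31 (0.89) |
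| $\delta$-method, odds divided by 3 | 0.86 (0.91) | 0.93 (0.94) | 1.09 (1.03) | 1.30 (1.17) |

The last row uses a fixed $\delta$ and borrows nothing from the reference arm. It loses more information than MAR at high success rates. Theorem 1 then requires it to lose less somewhere else, and it does so at low success rates. Borrowing between arms is therefore not the only source of information-positivity.

## 7. Discussion

One would like a sensitivity analysis to have three properties: it changes the treatment effect, it reports the sampling variance of an efficient estimator, and it is anchored. In the settings of Theorems 1 and 2, no smooth assumption has all three. This answers the problem posed by Bartlett (2023) in the negative for those settings. Corollary 3 describes how much room remains when anchoring is approximate.

These results do not contradict Cro, Carpenter and Kenward (2019). Their main theorem concerns the variance that Rubin's rules report. Their argument for class-2 analyses, in which the model is refitted under each assumption, concerns departures that are local to MAR. Our results show that, for a fixed departure, anchoring has to be imposed through the method of inference.

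One way to do this is their suggestion of adding noise, which gives up efficiency. Another is to change the target. Let $\hat\Delta=\hat\theta-\hat\theta_0$ be the shift that the sensitivity analysis produces. The interval centred at $\hat\theta$ with the primary half-width covers $\theta_0+\hat\Delta$ exactly when the primary interval covers $\theta_0$. A variance-anchored interval is thus calibrated for the effect under the realised shift. The interval based on $V(\theta)$ is calibrated for the effect under the rule that generated the shift. An analysis plan should say which target is intended.

Our conclusions concern large-sample variances and assumptions that identify the effect. A non-degenerate prior on a sensitivity parameter lies outside this framework. Theorems 1–3 allow any finite measurement scales, whereas for continuous data we have only the results of Section 5. We have not determined whether the allocation condition in Theorem 1(b) is necessary.

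## Appendix A: Four Lemmas

The methods have classical antecedents. Turning a variance inequality into a differential inequality goes back to Hodges and Lehmann (1951). Lemma 1 is in the spirit of Ekeland (1974). Scaling a comparison function by $c<1$, as in Lemma 2, is standard for eikonal equations (Ishii, 1987). The paths in A.3 follow the least favourable directions of Stein (1956), and are the universal least favourable submodels of van der Laan and Gruber (2016).

Open sets and neighbourhoods are relative to $\mathcal P$. A function is *admissible* on an open set $U$ if it is locally Hölder there with exponent greater than $1/2$ and is continuously differentiable on $U\cap\mathcal P^\circ$.

### A.1 Approximate Stationary Points

**Lemma 1.** *Let $U\subset K\subset\mathcal P$, with $U$ open and $K$ compact. Let $f_1,f_2$ be continuous on $K$ and admissible on $U$. Suppose that every maximiser of $f=\min(f_1,f_2)$ over $K$ lies in $U$.*

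*Then there are points $P_m\in U\cap\mathcal P^\circ$ converging to a maximiser, and convex combinations $g_m$ of those $f_i$ that attain the minimum at $P_m$, such that $\|g_m\|(P_m)\to0$.*

*Proof:* Let $\varpi_{\nu i}=w_\nu p_{\nu i}$, the probability of taking branch $i$ at node $\nu$, and put $R=\sum_{\nu,i}\sqrt{\varpi_{\nu i}}$. For one such probability $\varpi$, formula (1) gives
$$
V(\varpi)=\varpi^2\sum\left(\frac1{w_\nu p_{\nu i}}-\frac1{w_\nu}\right)\le\varpi .
$$
The sum is over the branches leading to and including the given one. The inequality follows by telescoping, since each $w_\nu$ is at most the probability of the preceding branch. Hence $\|\sqrt\varpi\|\le1/2$, and $\|R\|$ is bounded on $\mathcal P^\circ$.

For $\tau>0$, let $P_\tau$ maximise $f+\tau R$ over $K$. Since $R$ is bounded, along some sequence $\tau\downarrow0$ these points converge to a maximiser of $f$. They eventually lie in $U$.

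Suppose such a $P_\tau$ has a zero entry. Choose one nearest the root, so that its node has $w_\nu>0$. Move to $(1-t)P_\tau+tP'$, where $P'\in\mathcal P^\circ$ and $t$ is small. The chosen branch probability rises from zero to at least a positive multiple of $t$. Every other branch probability is at least $(1-t)^{2J}$ times its former value. So $R$ increases by at least a positive multiple of $\sqrt t$, while $f$ changes by $o(\sqrt t)$. This contradicts maximality, and hence $P_\tau\in\mathcal P^\circ$.

At this interior maximum, consider the functions $f_i+\tau R$ that attain the minimum. Some convex combination of their differentials vanishes, since otherwise a direction would increase all of them. The corresponding combination $g$ of the $f_i$ has $\|g\|=\tau\|R\|$ at $P_\tau$, and this tends to zero. □

### A.2 Comparison near an Extreme Law

**Lemma 2.** *Let $B\subset\Omega^+$ be the intersection of $\mathcal P$ with a closed Euclidean ball of radius $\rho$ centred at $P_+\in\Omega^+$. Let $H,H_1\ge0$ be continuous on $B$, with $H_1(P_+)=0$. Let $D$ be the part of the open ball on which $H<H_1$. Suppose that $H$ and $H_1$ are admissible on $D$ and that, for some $b>0$ and $0\le\beta<2$,*
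$$
V(H)\ge V(H_1)\ge bH_1^\beta\qquad\text{on }D\cap\mathcal P^\circ .
$$
*Then $H\ge H_1$ in a neighbourhood of $P_+$.*

*Proof:* Put $\psi(P)=\eta(\rho^2-|P-P_+|^2)^N$, where $N$ is an integer with $2N-2\ge\beta N$. The $w_\nu$ are bounded away from zero on $B$, so $V(\psi)\le C\eta^{2-\beta}\psi^\beta$ for a constant $C$ not depending on $\eta$. Choose $\eta>0$ small enough that $V(\psi)\le b\psi^\beta$.

Fix $0<c<1$ and suppose that $f=c\min(H_1,\psi)-H$ is positive somewhere on $B$. The set $U=\{f>0\}$ is open, lies in $D$, and contains all maximisers. Lemma 1 gives points $P_m\to P^*\in U$. At $P_m$, the differential of $H$ is within $o(1)$, in the norm (1), of $c$ times a convex combination of the differentials of whichever of $H_1,\psi$ attain the minimum.

If $\psi$ attains the minimum, then $V(\psi)\le b\psi^\beta\le bH_1^\beta\le V(H_1)$. In all cases, therefore,
$$
\|H_1\|\le\|H\|\le c\|H_1\|+o(1)\qquad\text{at }P_m .
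$$
So $V(H_1)(P_m)\to0$. This contradicts $V(H_1)\ge bH_1^\beta$ and $H_1(P^*)>0$.

Letting $c\uparrow1$ gives $H\ge\min(H_1,\psi)$ on $B$. Near $P_+$ we have $H_1<\psi$, which completes the proof. □

### A.3 Least Favourable Paths

For $f$ twice continuously differentiable on $\Omega$, an *$f$-path* is a solution of
$$
\dot p_{\nu i}=\frac{p_{\nu i}}{w_\nu}\Big(\partial_{\nu i}f-\sum_lp_{\nu l}\,\partial_{\nu l}f\Big). \tag{8}
$$
The vector field is continuously differentiable and leaves zero dropout rates at zero. Paths are therefore unique and depend continuously on their starting points. The field is linear in $f$ and vanishes exactly where $V(f)=0$.

Along an $f$-path, any differentiable $g$ has $\dot g=\langle f,g\rangle$. In particular, with $u=\theta-\theta_1$,
$$
2\dot u=2\langle\theta,u\rangle=V(\theta)-V(\theta_1)+V(u)\qquad\text{along a }\theta\text{-path}. \tag{9}
$$

**Lemma 3.** *Suppose that $V(\theta)-V(\theta_1)\ge-C|u|$ along a $\theta$-path on $[t_0,t_1]$, where $t_0<t_1$. If $u(t_0)\ge0\ge u(t_1)$, then $u=V(u)=0$ along this path, and it is also a $\theta_1$-path.*

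*Proof:* By (9), $\dot u\ge-C|u|/2$. By Gronwall's inequality, a positive value of $u$ would persist forwards to $t_1$, and a negative value would persist backwards to $t_0$. Hence $u=0$ throughout. Now (9) gives $0\ge V(u)$, so the vector fields of $\theta$ and $\theta_1$ agree along the path. □

**Lemma 4.** *The $\theta_0$-path $\Phi_t(P)$ from $P\in\Omega$ exists in $\Omega$ for all real $t$ and leaves $\lambda$ fixed. As $t\to\pm\infty$ it converges, locally uniformly in $P$, to a point $P_\pm\in\Omega^+$ with $\theta_0(P_\pm)=\pm1$. Moreover, near any point of $\Omega^+$ at which $\theta_0=1$,*
$$
V(\theta_0)\ge b_0(1-\theta_0), \tag{10}
$$
*where $b_0$ is half the smallest gap between values of $Y$.*

*Proof:* Let $m_z(h)$ be the mean of $Y$ given $h$ in arm $z$, computed from $q$. Put $\sigma_a=1$ and $\sigma_r=-1$. Since $\theta_0$ does not involve $\lambda$, equation (8) gives $\dot\lambda=0$ and
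$$
\frac{d}{dt}\log q_z(x\mid h)=\sigma_z\frac{m_z(h,x)-m_z(h)}{\kappa_zS_z(h)},\qquad
\frac{d}{dt}\log q(x)=m_a(x)-m_r(x)-\theta_0 . \tag{11}
$$
The right sides are bounded, so the path exists in $\Omega$ for all time.

At the last visit, (11) tilts the initial distribution by $\exp[\sigma_ztY/\{\kappa_zS_z(h)\}]$. As $t\to\infty$ these distributions converge. Their means tend exponentially fast to 1 in the active arm and to 0 in the reference arm. Every $m_z(h)$ is an average of such means, so the right sides of (11) at all earlier nodes decay exponentially. The earlier probabilities therefore converge to positive limits. All these estimates are locally uniform in $P$. The case $t\to-\infty$ is symmetric.

At a point of $\Omega^+$ with $\theta_0=1$, every last-visit distribution is concentrated on $Y=1$ in the active arm and on $Y=0$ in the reference arm. Nearby, these outcomes have conditional probability at least $1/2$. For histories of length $J-1$ it follows that
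$$
\operatorname{var}_a(Y\mid h)\ge b_0\{1-m_a(h)\},\qquad \operatorname{var}_r(Y\mid h)\ge b_0\,m_r(h).
$$
The last-visit nodes contribute at least $\sum_{z,h}Q_z(h)\operatorname{var}_z(Y\mid h)$ to $V(\theta_0)$. This gives (10). □

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Put $u=\theta-\theta_0$, $e=1-\theta$ and $e_0=1-\theta_0$.

*Step 1: $u\le0$ near every $P_+\in\Omega^+$ with $\theta_0(P_+)=1$.*

Under (a), apply Lemma 2 with $H=e$, $H_1=e_0$ and $\beta=1$, using (10).

Under (b), let $x=F_a(1)$, $x_0=F_a^0(1)$ and $y=F_r^0(1)$. Then $u=x-x_0$, $e=1-x+y$ and $e_0=1-x_0+y$. Since $\kappa_r<2\kappa_a$, we can choose $k$ with
$$
\tfrac12<k<\min(1,\kappa_a/\kappa_r).
$$
Take a ball $B$ about $P_+$ on which (10) holds, $x_0\ge k$, $(\kappa_a/\kappa_r)(1-y)\ge k$ and $e_0\le1$. Let $s>0$ be the minimum of the $S_z(h)$ on $B$. By (2), $1-x\ge s(1-x_0)$, and hence $e\ge se_0$.

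On the set $D$ where $e<e_0$, we therefore have $e>0$ and $x>x_0$. On this set,
$$
\kappa_aW=x(1-x)+\frac{\kappa_a}{\kappa_r}y(1-y)\ge ke,\qquad
\kappa_a(W_0-W)=u(x+x_0-1)\le u .
$$
Bernoulli's inequality now gives
$$
\frac{W_0}{W}\le1+\frac{u}{ke}\le\Big(1+\frac ue\Big)^{1/k}=\Big(\frac{e_0}{e}\Big)^{1/k}.
$$
Put $\gamma=1-1/(2k)>0$. The hypothesis in (b) and inequality (10) give, on $D\cap\mathcal P^\circ$,
$$
V(e^\gamma)=\gamma^2e^{-1/k}V(\theta)\ \ge\ \gamma^2e_0^{-1/k}V(\theta_0)=V(e_0^\gamma)\ \ge\ \gamma^2b_0e_0^{1-1/k}\ \ge\ \gamma^2b_0 .
$$
Both $e^\gamma$ and $e_0^\gamma$ are admissible on $D$, because $e$ and $e_0$ are positive there. Lemma 2 with $H=e^\gamma$, $H_1=e_0^\gamma$ and $\beta=0$ completes this step.

Replacing $Y$ by $1-Y$ changes the signs of $\theta$ and $\theta_0$ and preserves the hypotheses. So $u\ge0$ near every point of $\Omega^+$ with $\theta_0=-1$.

*Step 2: Lemma 3 applies, with $\theta_1=\theta_0$, on every compact segment of a $\theta$-path.*

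Under (a), take $C=0$. Under (b),
$$
V(\theta)-V(\theta_0)\ge\frac{V(\theta_0)}{W_0}(W-W_0)\ge-\frac{V(\theta_0)}{\kappa_aW_0}|u|,
$$
and the coefficient of $|u|$ is continuous on $\Omega$.

*Step 3: continuation from complete data.*

Define
$$
A=\{P\in\Omega:\ u=V(u)=0\text{ at }\Phi_t(P)\text{ for all real }t\}.
$$
This set is closed in $\Omega$. It contains every law in $\Omega$ with $\lambda=0$. Indeed, $u$ vanishes on that face, $\Phi_t$ preserves the face, and the dropout nodes contribute nothing to (1) there.

We show that $A$ is open. Let $P\in A$, so that $\Phi_t(P)$ is also the $\theta$-path through $P$. By Step 1, its limits $P_+$ and $P_-$ have open neighbourhoods $N_+$ and $N_-$ on which $u\le0$ and $u\ge0$ respectively. By Lemma 4, there are $T>0$ and a neighbourhood $O\subset\Omega$ of $P$ such that
$$
\Phi_t(O)\subset N_+\quad\text{and}\quad\Phi_{-t}(O)\subset N_-\qquad\text{for all }t\ge T .
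$$
By continuous dependence, we may shrink $O$ so that each $\theta$-path from $O$ exists on $[-T,T]$, lies in $N_-$ at time $-T$, and lies in $N_+$ at time $T$.

For $P'\in O$, Lemma 3 shows that this path equals $\Phi_t(P')$ on $[-T,T]$, with $u=V(u)=0$ along it. Let $T^*\ge T$ be the supremum of the times up to which $u=V(u)=0$ along $\Phi_t(P')$. If $T^*$ were finite, then $u=0$ at $\Phi_{T^*}(P')$, which lies in $N_+$. The $\theta$-path from that point stays in $N_+$ for a short time. Lemma 3 would then extend the equalities beyond $T^*$, a contradiction. So $T^*=\infty$. The same argument with $N_-$ deals with negative times. Hence $O\subset A$.

Since $\Omega$ is connected, $A=\Omega$. Therefore $\theta=\theta_0$ on $\Omega$. □

### B.2 Proof of Theorem 2

We use the gradient inequality of Łojasiewicz (1965): if $g$ is real analytic near $\xi_+$ and $g(\xi_+)=0$, then there are $c>0$ and $0<\gamma<1$ such that $|\nabla g|\ge c|g|^\gamma$ near $\xi_+$.

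Take $P\in\Omega$ with $\lambda=0$. On this face $\theta_1=\theta_2=\theta_0$, so the $\theta_2$-path through $P$ is $\Phi_t(P)$. Its limit $P_+$ has $\theta_1(P_+)=1$.

At each node, label as 0 an entry that is positive at $P_+$. Parametrise the other entries by $p_{\nu i}=\xi_{\nu i}^2$. A Euclidean neighbourhood of the point $\xi_+$ corresponding to $P_+$ maps onto a neighbourhood of $P_+$ in $\Omega^+$. The function $g=1-\theta_1$ is analytic in $\xi$, and
$$
\partial g/\partial\xi_{\nu i}=-2\xi_{\nu i}(\partial_{\nu i}\theta_1-\partial_{\nu0}\theta_1).
$$
Keep only the terms of (1) that involve entry 0, and use $w_\nu\le1$. Near $P_+$ this gives
$$
V(\theta_1)\ge\tfrac14\big(\min_\nu p_{\nu0}\big)|\nabla g|^2\ge b(1-\theta_1)^{2\gamma}
$$
for some $b>0$. Lemma 2, with $H=1-\theta_2$ and $H_1=1-\theta_1$, shows that $\theta_2\le\theta_1$ near $P_+$. By symmetry, $\theta_2\ge\theta_1$ near $P_-$.

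By continuous dependence, the $\theta_2$-path through any law sufficiently close to $P$ runs from the second of these neighbourhoods to the first. Lemma 3 gives $\theta_1=\theta_2$ at all such laws. The two analytic functions thus agree on a non-empty open subset of the connected set $\Omega\cap\mathcal P^\circ$. They therefore agree on all of it, and on $\Omega$ by continuity. □

### B.3 Proof of Theorem 3

Let $E=\{y-y':y,y'\in\mathcal Y\}$, a finite set containing $\pm1$. Since $S_z(h)\le1$, formula (1) and the law of total variance give
$$
V(\theta_0)\ \ge\ \operatorname{var}\{m_a(X_1)-m_r(X_1)\}+\sum_z\kappa_z^{-1}\,\mathbb E\operatorname{var}_z(Y\mid X_1),
$$
with all moments computed from $q$. The right side is continuous on $\mathcal P$. It vanishes only if $Y$ is determined by baseline in each arm and the difference between arms is constant. In that case $\theta_0\in E$. By compactness, $V(\theta_0)$ is bounded away from zero when $\theta_0$ is restricted to a closed interval that avoids $E$.

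Let $c$ be the infimum in (5). There is nothing to prove if $c=0$. Otherwise take $s'<t'$ and $\eta>0$ with $[s'-\eta,t']\subset(s,t)\setminus E$. We claim that
$$
M(t')-M(s')\ge c(t'-s'). \tag{12}
$$
If not, there are $c'\in(0,c)$ and a smooth function $\varphi$ with
$$
|\varphi'|\le c',\qquad \varphi(s'-\eta)>\varphi(s'),\qquad \varphi(t')-\varphi(s')>M(t')-M(s').
$$
Consider $f=\theta-\varphi(\theta_0)$ on $K=\{s'-\eta\le\theta_0\le t'\}$. Its maximum over $\{\theta_0=s'\}$ exceeds its maximum over $\{\theta_0=t'\}$. Because $M$ is non-decreasing, it also exceeds its maximum over $\{\theta_0=s'-\eta\}$. All maximisers therefore lie in $U=\{s'-\eta<\theta_0<t'\}$.

Lemma 1, with $f_1=f_2=f$, gives a sequence in $U\cap\mathcal P^\circ$ along which
$$
c\|\theta_0\|\le\|\theta\|\le c'\|\theta_0\|+o(1).
$$
This contradicts the lower bound on $V(\theta_0)$, and proves (12).

Now choose finitely many disjoint intervals $[s',t']$ of this kind, with total length arbitrarily close to $t-s$. Sum (12) over them and use the monotonicity of $M$ on the gaps. This gives $M(t)-M(s)\ge c(t-s)$. Replacing $Y$ by $1-Y$ gives the same inequality for $L$.

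If $\lambda$ is fixed, omit the dropout nodes from (1) and from $R$. The proof of Lemma 1 and the argument above are unchanged. □

### B.4 Proofs of Propositions 1 and 2

*Proposition 1.* Sufficiency is immediate. For necessity, a linear change of variables turns (3) into $|\nabla\theta|=1$ on $\mathbb R^d$. It is classical that such a function is affine (see Caffarelli and Crandall, 2010), and we include the short argument.

The function $\theta$ is 1-Lipschitz. A solution of $\dot\xi=\nabla\theta$ exists for all time, has unit speed, and increases $\theta$ at unit rate. The Lipschitz bound forces it to be a straight line $\xi_0+tv$ with $|v|=1$. For any $\xi$ and $t>0$,
$$
\theta(\xi_0)+t-|\xi-\xi_0-tv|\ \le\ \theta(\xi)\ \le\ \theta(\xi_0)-t+|\xi-\xi_0+tv| .
$$
As $t\to\infty$, both bounds tend to $\theta(\xi_0)+v^T(\xi-\xi_0)$. So $\theta$ is affine.

Part (a) follows because an affine function bounded on one side is constant. For (b),
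$$
\|\Delta_J\|=\|\theta\|\le\sum_jk_j\|\Delta_j\|\le\|\Delta_J\| .
$$
The $\Delta_j$ are linearly independent, so equality in the triangle inequality allows only one non-zero $k_j$. It must be $k_J$, and it must equal 1. □

*Proposition 2.* Define $f$-paths by $\dot\xi=I^{-1}\nabla f$. Identity (9) and Lemma 3 hold without change. Put $u=\theta-\theta_0$.

The function $\theta$ vanishes on the hypersurface $\theta_0=0$. So $\nabla\theta=c\nabla\theta_0$ at each point of the hypersurface, and $0\le\theta\le\theta_0$ forces $0\le c\le1$. The variance inequality gives $c=1$. Thus $u=V(u)=0$ at the start of the given $\theta_0$-path.

Let $T^*$ be the supremum of the times up to which these equalities hold, and suppose that the path continues beyond $T^*$. The $\theta$-path from the point reached at $T^*$ has the same initial velocity as the $\theta_0$-path. For a short positive time it therefore lies in $\{\theta_0>0\}$, where $u\le0$ and $V(\theta)\ge V(\theta_0)$. Lemma 3 extends the equalities beyond $T^*$, a contradiction. □
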